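# Generating Fair Clusters for Novel Metrics: A Constant-Factor Approximation under Arbitrary Composition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint inferred from demonstrations need not be one for which a clustering algorithm exists. We show that one method handles every constraint on the group counts of a cluster. Suppose the nodes belong to $g$ groups and each candidate center has an arbitrary set of admissible count vectors. For fixed $g$ and $\epsilon$, we compute at most $k$ clusters, each within a factor $1\pm\epsilon$ of an admissible vector, up to integer rounding. The cost is at most $(g/\epsilon)^{O(g)}$ times that of the best exactly admissible clustering. The algorithm is deterministic and polynomial for $k$-center, and randomized and quasi-polynomial for $k$-median and $k$-means. It assumes no margin, convexity or closure under merging. We also show that the slack is necessary for $k$-center and $k$-means, and that the $k$-center ratio must be $\Omega(1/\epsilon)$ unless P = NP.

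## 1 Introduction

Clustering is used to assign people to teams, services and facilities, where the composition of a cluster matters as much as its compactness. Requirements on composition vary widely. Each has usually received its own algorithm.

Galhotra, Saisubramanian, and Zilberstein (2021) observed that a designer may not even know which requirement is intended. They infer it from expert demonstrations, to within a factor $1\pm\epsilon$, and then call an existing algorithm for it. For *novel metrics*, including the combination of fairness and interpretability, they give a greedy procedure whose guarantee requires well-separated clusters.

The difficulty is that these requirements lack the usual structure. Two homogeneous clusters can merge into an inhomogeneous one. Equal representation bounds counts from above and below. A requirement learned from examples may simply be a list of compositions that the expert has used. *If a constraint is arbitrary, but is known only to within $1\pm\epsilon$ anyway, can we always cluster nearly optimally under it?*

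We show that we can, up to a constant factor. The contributions are: (1) a polynomial-time constant-factor algorithm for $k$-center under arbitrary composition constraints (Theorem 1); (2) a quasi-polynomial constant-factor algorithm for $k$-median, $k$-means and every fixed integer norm (Theorem 2); (3) guarantees for constraints given only by an oracle or by demonstrations (Corollaries 1 and 2); and (4) a lower bound showing that a polynomial dependence on $1/\epsilon$ is unavoidable for $k$-center (Theorem 3). Throughout, $k$ is part of the input and is never exceeded.

## 2 Background and Related Work

**Fair Clustering.** Chierichetti et al. (2017) introduced balance constraints. Bera et al. (2019) and Bercea et al. (2019) obtained constant factors for bounds on group proportions, with additive violations. Cheng et al. (2026) treat Euclidean $k$-means under general homogeneous linear constraints. These methods rely on fair clusters remaining fair when merged.

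**General Constraints.** The closest result is by Dai, Makarychev, and Vakilian (2022, Remark 1.4). For an arbitrary set of count vectors, they give an $O(\log k)$-approximation for $k$-median in time $n^{O(g)}$, with no violation. Theorem 2 removes the dependence on $k$, at the price of slack and running time. Theorem 3 shows that for $k$-center and $k$-means no constant is possible without slack. Constant factors for general constraints were known in time exponential in $k$ (Bandyapadhyay, Fomin, and Simonov 2021; Jaiswal and Kumar 2023).

**Size Constraints.** Capacities are the case of one group with admissible counts $\{0,\dots,u_v\}$. Demirci and Li (2016), building on Li (2016), gave a polynomial-time constant factor for capacitated $k$-median with $1+\epsilon$ violation. Gupta, Grover, and Dabas (2022) treat lower and upper bounds together, with a constant-factor violation. We borrow a principle from Li and from Demirci and Li: enumerate decisions in isolated regions, and absorb rounding errors in large ones. Their treatment of errors relies on a cluster being allowed to shrink, which fails here.

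**Rounding Techniques.** Our relaxation is a lift-and-project hierarchy (Balas 1998; Lovász and Schrijver 1991). We use iterated rounding in the style of Beck and Fiala (1981) and Karp et al. (1987), and a disjointness argument in the style of Erdős and Tetali (1990). The final flow rounding is as in Bercea et al. (2019).

## 3 Problem Formulation

**Problem Statement:** The input has nodes $V=V_1\sqcup\dots\sqcup V_g$, candidate centers $F$, a metric $d$ on $X=V\sqcup F$, and an integer $k\le n=|X|$. Distinct elements may be at distance zero, so copying a center allows several clusters at one location. Each center $v$ has a *menu* $A_v\subseteq\{0,\dots,n\}^g$ containing $0$.

An assignment $\gamma:V\to F$ gives $v$ the *profile* $b_v=(|\gamma^{-1}(v)\cap V_c|)_{c\le g}$. Its cost is the $\ell_p$ norm of the distances $d(u,\gamma(u))$. The cases $p=\infty,1,2$ are $k$-center, $k$-median and the square root of $k$-means.

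**Definition 1.** An assignment is **$\epsilon$-fair** if there are vectors $a_v\in A_v$, at most $k$ of them nonzero, with
$$\lfloor(1-\epsilon)a_{v,c}\rfloor\le b_{v,c}\le\lceil(1+\epsilon)a_{v,c}\rceil\quad\text{for all }v,c.\tag{1}$$
We assume a $0$-fair assignment exists, and write OPT for the least cost of one.

The error in (1) is relative to each group's own count, so small groups are protected and zero entries stay zero. Our algorithms take $0<\epsilon\le1/3$.

### Fairness and Interpretability Constraints

Take the groups to be the combinations of values of the features of interest. The three constraints of Galhotra et al. then become menus.

| Constraint | Admissible nonzero profiles |
|---|---|
| Group fairness $\omega_{GF}$ | Every feature value has a share in $[\alpha,\beta]$ |
| Equal representation $\omega_{EQ}$ | The chosen value has a count in $[m,m/\beta)$, trying each $m\le n$ |
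| Interpretability $\omega_{IC}$ | Some feature value has a share of at least $\beta$ |

Combining constraints, or adding size bounds, intersects menus.

## 4 Solution Approach

### Naive algorithm

The natural linear program lets each center choose a distribution over its menu. It can miss local obstructions.

**Example 1.** Let $g=1$, $k=3$, and let every menu be $\{0,2M\}$. Two distant locations each hold $3M$ nodes and two centers. The program opens $3/2$ clusters at each, at cost zero. For small $\epsilon$ and large $M$, no $\epsilon$-fair assignment has cost zero.

We can repair this by fixing the large decisions in each isolated region. However, a region may be isolated for one group and lie in the middle of another group. Centers on opposite sides of its boundary would then follow conflicting solutions. We therefore make the boundaries gradual.

### Proposed Algorithm

Put $\eta=\epsilon/6$ and $\rho=100$. Write $B(\ell,r)$ for a closed ball and $m_c(\ell,r)=|V_c\cap B(\ell,r)|$. To *guess* means to try all possibilities and keep the best valid output.

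**Pairs.** Guess the longest distance $\Delta$ in an optimal assignment. Rescale so that $\Delta=1$ if $p=\infty$, and $\Delta=n$ otherwise. If $\Delta=0$, use the $k$-center algorithm with a unit so small that its guaranteed radius is below every positive distance.

A *pair* is $e=(v,u)\in F\times V$ with $d(v,u)\le\Delta$. Its *level* $j(e)$ is the least integer $j\ge0$ with $d(v,u)\le\rho^j$. Let $Q$ be the polytope with variables $z_e,\xi_{v,a}\in[0,1]$ and constraints
$$\sum_v z_{vu}=1,\qquad \sum_{a\in A_v}\xi_{v,a}=1,\qquad \sum_{u\in V_c}z_{vu}=\sum_a a_c\,\xi_{v,a},\qquad \sum_v\sum_{a\ne0}\xi_{v,a}\le k.$$
The optimum gives an integral point $z^*\in Q$. For finite $p$ we later add constraints that $z^*$ satisfies. We write $\tau[e]$ for the coordinate $z_e$ of a point $\tau$.

**Hubs.** Fix integers $0\le i_0<L$. For each level $i_0<i\le L$, let $c$ be the group with $c\equiv i\pmod g$. A node $u\in V_c$ is *$i$-dominant* if
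$$m_c(u,20\rho^i)<2\,m_c(u,\rho^i).$$
Two such nodes cannot have distance in $(2\rho^i,19\rho^i]$. Their small balls would be disjoint and lie in each other's large balls, so each would outweigh the other.

Place level-$i$ *hubs* at a maximal set of $i$-dominant nodes that are pairwise more than $2\rho^i$ apart. These hubs are then more than $19\rho^i$ apart, and every $i$-dominant node is within $2\rho^i$ of one.

**Walks.** The *sites* are the elements of $X$ (the *leaves*, of level $0$), the hubs, and a root of level $L+1$. The walk of a non-root site $J$ starts at its location and performs steps $\operatorname{lev}(J)+1,\dots,L$.

At step $i$, suppose a level-$i$ hub is at distance $r<5\rho^i$. The walk moves to that hub, and *visits* it, with probability $\min\{1,5-r/\rho^i\}$. In all other cases it stays. After step $L$ it visits the root.

Let $\pi_J(\ell)$ be the probability that the walk of leaf $\ell$ visits $J$, counting $\ell$ itself as visited. These probabilities sum to at most one on each level.

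**Boxes.** Each hub, and the root, will receive polynomially many *tests*. These are linear functions that are nonnegative on $Q$ and whose sum is at most $\kappa$ on $Q$. For a precision parameter $P$, a *box* of the site is a set
$$\{z: N_f\le Pf(z)\le N_f+1\text{ for every test }f\},$$
where the $N_f$ are nonnegative integers with sum at most $P\kappa$. These $n^{O(P\kappa)}$ boxes cover $Q$. The boxes of a center $v$ are the sets $\{\xi_{v,a}=1\}$. A node has the single box $Q$.

For a polytope $\mathcal R\subseteq Q$, define $\mathcal K_{-1}(\mathcal R)=\mathcal R$ and
$$\mathcal K_i(\mathcal R)=\bigcap_{J:\ \operatorname{lev}(J)\le i}\ \operatorname{conv}\bigcup_{\text{boxes }\mathcal B\text{ of }J}\mathcal K_{\operatorname{lev}(J)-1}(\mathcal R\cap\mathcal B).$$
By induction, $\mathcal K_i(\mathcal R)\subseteq\mathcal R$, and $z^*\in\mathcal R$ implies $z^*\in\mathcal K_i(\mathcal R)$.

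**Algorithm 1: Clustering for Novel Metrics**

1. Guess a box of the root containing $z^*$, and let $\mathcal R_{\rm root}$ be its intersection with $Q$. Find $\tau_{\rm root}\in\mathcal K_L(\mathcal R_{\rm root})$.
2. Process the other sites $J$ by decreasing level, each with independent randomness.
   - Run the walk of $J$ until it visits a higher site $I$, its *parent*.
   - Write $\tau_I$ as a convex combination of points of the sets $\mathcal K_{\operatorname{lev}(J)-1}(\mathcal R_I\cap\mathcal B)$, over the boxes $\mathcal B$ of $J$.
   - Draw a term according to its coefficient. Call it $\tau_J$, and put $\mathcal R_J=\mathcal R_I\cap\mathcal B$.
3. The box of each center $v$ specifies $a_v$. If at most $k$ of these are nonzero, find the cheapest assignment satisfying (1) by network flow.

The ancestors of a leaf are distributed as the sites its walk visits. A site $I$ and all its descendants have their points in one box of $I$. Hence each test of $I$ varies by at most $1/P$ among those points.

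Call $\tau_v[e]$ the *demand* and $\tau_u[e]$ the *supply* of the pair $e=(v,u)$. The demands of $v$ on $V_c$ sum to $a_{v,c}$, and the supplies of $u$ sum to one. The analysis shows that demand and supply nearly balance.

**Complexity.** The convex hull of a union of polytopes has an extended formulation of size linear in the total size of their formulations (Balas 1998). Applying this recursively describes $\mathcal K_L$ by a linear program of size $n^{O((g+P\kappa)L)}$. One solution of it supplies all the convex combinations in step 2.

## 5 Theoretical Analysis

We first establish three properties used for every objective. We then treat $k$-center, the other norms, learned constraints, and the lower bound.

### 5.1 Walks and covers

**Lemma 1.** (a) During steps up to $i$, a walk moves by at most $6\rho^i$. If a leaf $\ell$ is within $3\rho^i$ of a level-$i$ hub $J$, then $\pi_J(\ell)=1$.

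(b) Two walks at distance at most $13\rho^j$ after step $j$ can be coupled to disagree at step $i>j$ with probability at most $4^{j-i}$. Here they agree if both stay or both visit the same hub. Consequently, a level-$j$ pair satisfies $|\pi_J(v)-\pi_J(u)|\le4^{j-i}$ for every hub $J$ of level $i>j$.

*Proof.* Step $i$ moves a walk by at most $5\rho^i$, which gives the first bound. A leaf within $3\rho^i$ of $J$ is therefore within $4\rho^i$ before step $i$, and visits $J$ surely.

For (b), use the same uniform random threshold for both walks at each step. Let their distance before step $i$ be $r$. If $r<\rho^i$, at most one hub is in range of either walk. They disagree with probability at most $r/\rho^i$, and their expected new distance is at most $6r$. If $r\ge\rho^i$, the same probability bound is trivial, and the new distance is at most $11r$.

The disagreement probability is thus at most $13\cdot11^{i-j-1}\rho^{j-i}\le4^{j-i}$. By (a), the walks of a level-$j$ pair are within $13\rho^j$ after step $j$. ∎

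Let $\mathcal H_i$ consist of the choices of all sites above level $i$, so that $\mathcal H_{-1}$ is the complete outcome. For a *cutoff* $0\le q\le L+1$, define $\tau^q_J$ as follows. If $\operatorname{lev}(J)>q$, it is $\tau_J$. Otherwise it is $\tau_U$, where $U$ is the highest site of level at most $q$ among $J$ and its ancestors. Thus $\tau^0_J=\tau_J$ and $\tau^{L+1}_J=\tau_{\rm root}$.

**Lemma 2.** For a leaf $\ell$, the expectation $\mathbb E[\tau^q_\ell\mid\mathcal H_i]$ is the average of $\tau^q_I$ over the first site $I$ above level $i$ on the walk of $\ell$. Moreover,
$$\mathbb E[\tau^q_\ell\mid\mathcal H_i]=\tau_{\rm root}+\sum_{i<\operatorname{lev}(J)\le L}\pi_J(\ell)\big(\tau^q_J-\mathbb E[\tau^q_J\mid\mathcal H_{\operatorname{lev}(J)}]\big).\tag{2}$$
For any set $G$ of level-$j$ pairs at one node $u$, and any $q\ge j$, every outcome satisfies
$$\Big|\sum_{e=(v,u)\in G}\mathbb E\big[\tau_v[e]-\tau_u[e]\ \big|\ \mathcal H_q\big]\Big|\le4^{\,j-\max(q,i_0)}.\tag{3}$$

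*Proof.* Given the higher levels and the parent $I$ of $J$, the mean of $\tau^q_J$ is $\tau^q_I$. Indeed, they are equal if $\operatorname{lev}(I)\le q$, and otherwise this is the sampling rule. Iterating gives the first assertion.

Revealing level $i$ affects only walks through a level-$i$ site $J$. For these it replaces the conditional mean of $\tau^q_J$ by its value. This proves (2).

For (3), apply (2) with cutoff $0$ to both ends of each pair. At a level $i>\max(q,i_0)$, only hubs within $7\rho^i$ of $u$ matter, and there is at most one. Every point of $Q$ has $\sum_vz_{vu}=1$. By Lemma 1(b), this hub contributes at most $2\cdot4^{j-i}$. Sum over $i$. ∎

A *$\zeta$-cover* of $(a_v)$ is a nonnegative matrix $\chi$ on $F\times V$ with $\sum_{u\in V_c}\chi_{vu}=a_{v,c}$ and with every *load* $\sum_v\chi_{vu}$ in $[1-\zeta,1+\zeta]$.

**Lemma 3.** A $3\eta$-cover $\chi$ yields an assignment that satisfies (1) and is supported on $\chi$. For finite $p$, its sum of $p$-th powers of distances is at most $2\sum\chi_{vu}d(v,u)^p$.

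*Proof.* Divide each column by its load. This multiplies entries by factors in $[1-\epsilon,1+\epsilon]$ and gives a fractional assignment satisfying (1). The bounds in (1) are integers, so flow integrality applies within each group. ∎

### 5.2 The $k$-center objective

All pairs now have level $0$. Set
$$K=\lceil8g/\eta\rceil,\quad i_0=\lceil\log_4(1/\eta)\rceil,\quad L=i_0+g\lceil2\log_2K\rceil,\quad R=\rho^{L+1},\quad R'=(K+1)R.$$

**Lemma 4.** In polynomial time, each $V_c$ can be partitioned into cells of diameter at most $6R'$, and some nodes can each be *tied* to a hub, so that:

1. if $u$ is tied to $I$, then $\pi_I(v)=1$ for every pair $(v,u)$;
2. the nodes of $V_c$ tied to one hub lie in at most two cells;
3. for every center $v$, the sum of $1/|T(u)|$ over untied $u\in V_c\cap B(v,1)$ is at most $2/K$, where $T(u)$ is the cell of $u$.

*Proof.* Work within $V_c$ and write $m=m_c$. A node is *anchored* if it is within $2\rho^i$ of some level-$i$ hub. An unanchored node is never dominant. Its ball count therefore doubles at each level of group $c$, which gives
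$$m(u,R)\ge K^2m(u,8).$$

We first find, for each unanchored $u_0$, a *helper set* $H\subseteq B(u_0,R')$ with $|H|\ge Km(u_0,2)$. It will be of one of two types:

- (A) every unit ball contains at most $|H|/K$ nodes of $H$;
- (B) $H$ is the radius-$2$ ball around an anchored node.

Given an unanchored $u_i$, suppose every $u\in B(u_i,R)$ has $m(u,2)\le Km(u_i,8)$. Then $H=B(u_i,R)$ is of type (A). Otherwise choose $u_{i+1}\in B(u_i,R)$ with $m(u_{i+1},2)>Km(u_i,8)$. If $u_{i+1}$ is anchored, its radius-$2$ ball is of type (B). If it is not, continue. The counts increase, so these sets have the required size.

Suppose we reach $u_K$. For $i<i'$ we have $m(u_{i'},2)>m(u_i,8)$, so $d(u_i,u_{i'})>6$. Take $m(u_0,2)$ nodes from each of $B(u_1,2),\dots,B(u_K,2)$. A unit ball meets at most one of these balls, so the union is of type (A).

Now scan the unanchored nodes by nonincreasing $m(\cdot,2)$. Make a node a *leader* if it is more than $3R'$ from all earlier leaders. The leaders' helper sets are more than $R'$ apart. Form the cells as follows.

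- Start one cell from each leader's helper set. If the set has type (B), tie its nodes to a hub that anchors its center.
- Add each remaining unanchored $u$ to the cell of a leader within $3R'$ whose count is at least $m(u,2)$.
- Tie each remaining anchored node to a hub that anchors it. These nodes form one cell per hub.

The diameter bound is immediate. A node tied to a level-$i$ hub is within $2\rho^i+2$ of it. This gives property 1 by Lemma 1(a), and property 2 by the separation of the helper sets.

For property 3, $B(v,1)$ meets at most one helper set, whose untied nodes contribute at most $1/K$. Every other untied $u\in B(v,1)$ has $|T(u)|\ge Km(u,2)\ge Km(v,1)$. These also contribute at most $1/K$. ∎

**Theorem 1.** For $k$-center, an $\epsilon$-fair assignment of cost at most $(g/\epsilon)^{O(g)}\,\mathrm{OPT}$ can be found deterministically in time $n^{\mathrm{poly}(g/\epsilon)}$.

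*Proof.* For each center $v$ and each cell $T$ with nodes tied to hub $I$, give $I$ the test
$$\frac1{|T|}\sum_{u\in T\text{ tied to }I}z_{vu}.$$
By property 2 we may take $\kappa=2g$. Put $P=KL$. The root has no tests.

We derandomize step 2 of Algorithm 1. Initially the expected number of centers with $a_v\ne0$ is at most $k$. Fix the outcomes of the hubs one by one, without increasing its conditional expectation. Define the average demand on a cell by
$$\mathrm{load}(T)=\frac1{|T|}\sum_v\sum_{u\in T}\tau_v[vu].$$
By (3), its conditional expectation lies in $[1-\eta,1+\eta]$, whichever outcomes were fixed.

Each center $v$ still has a distribution over outcomes. Its contribution to a cell consists of untied nodes and of tests. The untied contributions total at most $2g/K$ over all cells.

By property 1, the nontrivial tests involving $v$ belong to hubs that are surely ancestors of $v$. There are at most $L$ such hubs, hence at most $2gL$ such tests. Each is confined to a known interval of length $1/P$. Subtract the lower ends of these intervals. Every outcome of $v$ now has nonnegative coefficients in the cells, with total at most $4g/K\le\eta/2$.

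Treat the outcome probabilities as variables. Require them to sum to one for each center and to preserve the expected load of each cell. Minimize the expected number of open centers, take an optimal vertex, and fix its integral variables.

Suppose $N>0$ fractional variables remain. They are determined by $N$ independent equations, of which at most $N/2$ are center equations. So at least $N/2$ cell equations remain, and one of them has total coefficient at most $\eta$ on the fractional variables. Delete that equation and repeat. The load of its cell can subsequently change by at most $\eta$.

At the end, at most $k$ centers are open and every $\mathrm{load}(T)$ lies in $[1-2\eta,1+2\eta]$. Spread each center's demand on a cell uniformly over that cell. This is a $2\eta$-cover using distances at most $6R'+1=(g/\epsilon)^{O(g)}$. Apply Lemma 3. The running time is $n^{O(gKL^2)}$. ∎

### 5.3 The $k$-median and $k$-means objectives

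Fix $g$, $\epsilon$ and an integer $p\ge1$. We assume $n$ is large in terms of these, since smaller instances can be enumerated. An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$. All such bounds below are uniform, and we intersect only polynomially many events. Set
$$i_0=0,\quad D=\lceil20g\ln\ln n\rceil,\quad L=\lceil\log_\rho n\rceil+D,\quad \Lambda=\lceil\max\{L+2,\ \ln^2n,\ \rho^{pD}\}\rceil,\quad P=\Lambda^{10}.$$

Pairs now have many lengths. The next lemma shows that slack lets us examine each radius separately.

**Lemma 5.** Fix a group $c$. Let $a(F')=\sum_{v\in F'}a_{v,c}$, and let $N_r$ denote neighborhoods within distance $r$ between $F$ and $V_c$. Suppose that, for all $r\ge0$, $F'\subseteq F$ and $V'\subseteq V_c$,
$$a(F')\le(1+\eta)|N_r(F')|+\delta(r),\qquad(1-\eta)|V'|\le a(N_r(V'))+\delta(r).\tag{4}$$
Then group $c$ has a $3\eta$-cover with $\sum\chi_{vu}d(v,u)^p\le3\mathcal I/\eta$, where $\mathcal I=\int_0^\infty\delta(\lambda^{1/p})\,d\lambda$ is assumed finite.

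*Proof.* The dual of the cheapest-cover program maximizes
$$\sum_va_{v,c}\varphi_v-\sum_u(\varphi_u+3\eta|\varphi_u|)\quad\text{subject to}\quad\varphi_v-\varphi_u\le d(v,u)^p.$$
Take $\lambda>0$ and $r=(\eta\lambda)^{1/p}$. If $\varphi_v>(1+\eta)\lambda$, every node within $r$ of $v$ has $\varphi_u>\lambda$. Apply the first inequality of (4) to these centers and integrate over $\lambda$:
$$\frac1{1+\eta}\sum_va_{v,c}\varphi_v^+\le(1+\eta)\sum_u\varphi_u^++\frac{\mathcal I}\eta.$$
Similarly, if $-\varphi_u>(1+\eta)\lambda$, every center within $r$ of $u$ has $-\varphi_v>\lambda$. The second inequality gives
$$\frac{1-\eta}{1+\eta}\sum_u\varphi_u^-\le\sum_va_{v,c}\varphi_v^-+\frac{\mathcal I}\eta.$$
Since $(1+\eta)^2\le1+3\eta$ and $(1-\eta)/(1+\eta)\ge1-3\eta$, the dual value is at most $3\mathcal I/\eta$. The dual is feasible, so strong duality finishes the proof. ∎

Next we show that errors can be diluted wherever there is no dominant node.

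**Lemma 6.** For each group $c$ and $0\le t\le L$, one can compute a doubly stochastic matrix $S_t$ on $V_c$ with the following properties. Its nonzero entries join nodes within $41\rho^t$. Further, let $q\le t$, and let $Y\subseteq V_c$ have diameter at most $14\rho^q$. If no $i$-dominant node is within $\rho^i/2$ of $Y$ for any $q<i\le t$, then every entry of $S_t\mathbf 1_Y$ is at most $(2/3)^{\lfloor(t-q)/g\rfloor}$.

*Proof.* Consider a level $i\equiv c\pmod g$. Call two nodes of $V_c$ adjacent if their distance lies in $(\rho^i,40\rho^i]$. We claim that the non-dominant nodes can be mapped injectively to adjacent nodes.

Let $Y_0$ be any set of non-dominant nodes, and let $Y_1$ consist of its members with no neighbor in $Y_0$. Choose a maximal subset of $Y_1$ with pairwise distances above $\rho^i$. These distances must exceed $40\rho^i$. The annuli with radii $(\rho^i,20\rho^i]$ around the chosen nodes are therefore disjoint. They avoid $Y_0$ and consist of neighbors of $Y_0$.

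By non-dominance, each annulus has at least as many nodes as its inner ball, and the inner balls cover $Y_1$. Every node of $Y_0\setminus Y_1$ is also a neighbor of $Y_0$. Thus $Y_0$ has at least $|Y_0|$ neighbors, and Hall's theorem proves the claim.

The injection defines a multigraph of maximum degree two. Let $\Phi_i$ give weight $1/3$ to each edge, with the remaining weight on the diagonal. This matrix is symmetric and stochastic, with diagonal at least $1/3$.

Every row of $\Phi_i$ gives weight at most $2/3$ to a set of non-dominant nodes of diameter at most $\rho^i$. For a row inside the set, this is because an edge leaves the set. For a row outside, it follows from the diagonal bound.

At all other levels let $\Phi_i$ be the identity, and put $S_t=\Phi_t\cdots\Phi_1$. The range bound is a geometric sum. For $i>q$, the support of $S_{i-1}\mathbf 1_Y$ is within $41\rho^{i-1}\le\rho^i/2$ of $Y$ and has diameter at most $96\rho^{i-1}\le\rho^i$. So each level $i\equiv c$ in $(q,t]$ multiplies the largest entry by at most $2/3$. No level increases it. ∎

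For the next two lemmas, take weights $\lambda_e\ge0$ and a *side*. The side specifies an end $\ell(e)$ of every pair, either always its center or always its node. Define
$$\Sigma_q=\sum_e\lambda_e\,\tau^q_{\ell(e)}[e],\qquad f_J(z)=\sum_e\lambda_e\,\pi_J(\ell(e))\,z_e.$$

**Lemma 7.** Let $q\le L$. Suppose $\sum_{e:\,\pi_U(\ell(e))>0}\lambda_ez_e\le\beta$ for all $z\in Q$ and all sites $U$ of level at most $q$. Put $\mu=\mathbb E[\Sigma_q\mid\mathcal H_q]$. For $|\theta|\le1/(12\beta)$,
$$\mathbb E[e^{\theta(\Sigma_q-\mu)}\mid\mathcal H_q]\le\exp(12\beta\theta^2\mu).$$

*Proof.* Condition on $\mathcal H_q$ and reveal the lower forest from the bottom up. At stage $i=1,\dots,q$, reveal step $i$ of the walk of each lower site that has no parent yet. At stage $q+1$, reveal the parents and points of the remaining top sites. Let $\mu_i$ be the conditional mean of $\Sigma_q$ after stage $i$, so that $\mu_0=\mu$ and $\mu_{q+1}=\Sigma_q$.

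Given the earlier stages, $\mu_i$ is a sum of independent terms in $[0,\beta]$, one for each current tree. For $i\le q$, a tree's term is an average, over its first site above level $q$, of fixed numbers in $[0,\beta]$. Its two possible positions after step $i$ are within $5\rho^i$. By Lemma 1(b), the two resulting distributions of that site have total variation distance at most $\sum_{i'>q}4^{i-i'}\le4^{i-q}$.

Each term therefore lies in an interval of length $r_i=4^{i-q}\beta$. At the last stage take $r_{q+1}=\beta$. Note that $\sum_ir_i\le3\beta$.

A nonnegative variable $Y$ confined to an interval of length $r$ has variance at most $r\,\mathbb EY$. Hence $\mathbb Ee^{\theta Y}\le\exp((\theta+\theta^2r)\mathbb EY)$ when $|\theta|r\le1$. Apply this from the last stage to the first, with $\theta_{q+1}=\theta$ and $\theta_{i-1}=\theta_i+\theta_i^2r_i$. By induction, $|\theta_i|\le2|\theta|$ and $\theta_0\le\theta+12\beta\theta^2$. We obtain $\mathbb E[e^{\theta\Sigma_q}\mid\mathcal H_q]\le e^{\theta_0\mu}$, as required. ∎

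**Lemma 8.** Suppose $\sum_e\lambda_e\le n^{O(1)}$ and that $|f_J(\tau_J^q)-f_J(\tau_J^{q'})|\le\Lambda^{-10}$ always holds for every $J$. If $\Sigma_{q'}\le\Lambda$ is overwhelmingly likely, then so is
$$\big|\mathbb E[\Sigma_q-\Sigma_{q'}\mid\mathcal H_i]\big|\le\Lambda^{-3}\quad\text{for all }-1\le i\le L.$$

*Proof.* Let $m_i$ and $m'_i$ be the conditional means of $\Sigma_q$ and $\Sigma_{q'}$ given $\mathcal H_i$. The sums are polynomially bounded. By Markov's inequality, $m'_i\le2\Lambda$ for all $i$ is overwhelmingly likely.

Reveal the sites one at a time, by decreasing level. By (2), the difference of the conditional means is a martingale starting at zero. Its increments are the centered values of $f_J(\tau_J^q)-f_J(\tau_J^{q'})$, and have size at most $2\Lambda^{-10}$.

Given $\mathcal H_i$, the sites of level $i$ are independent. Their variances sum to at most
$$\Lambda^{-10}\sum_{\operatorname{lev}(J)=i}\mathbb E[f_J(\tau^q_J)+f_J(\tau_J^{q'})\mid\mathcal H_i]\le\Lambda^{-10}(m_i+m'_i),$$
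where the last step uses the first assertion of Lemma 2. Stop before a level if $m'_i>2\Lambda$ or $|m_i-m'_i|>\Lambda^{-3}$. The total conditional variance is then at most $5\Lambda^{-8}$.

By Freedman (1975), a martingale with increments at most $b$ in size and total conditional variance at most $\sigma^2$ ever deviates by $a$ with probability at most $2\exp(-a^2/(2\sigma^2+2ab))$. For $a=\Lambda^{-3}$ this is at most $2e^{-\Lambda^2/11}$. ∎

We can now specify the remaining ingredients of Algorithm 1.

**Cost constraints.** Let $w_e=\rho^{pj(e)}$, and guess the integer $W=\sum_ew_ez_e^*$. Since $\mathrm{OPT}\ge n$, we have $W\le2\rho^p\,\mathrm{OPT}^p$. Let $w(z;Y)$ be the sum of $w_ez_e$ over pairs whose node is in $Y$.

For each $0\le t\le L$, consider the nodes $u$ with $w(z^*;B(u,250\rho^t))>W/\Lambda^{12}$. Guess a maximal subset $\Gamma_t$ of them with pairwise distances above $500\rho^t$. Their balls are disjoint, so $|\Gamma_t|\le\Lambda^{12}$. Add to $Q$ the constraints
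$$w(z;V)\le W,\qquad w(z;B(u,250\rho^t))\le W/\Lambda^{12}\quad\text{whenever }d(u,\Gamma_t)>500\rho^t.\tag{5}$$

**Classes.** Define
$$\eta_s=\eta/s^2,\qquad\beta_s=(2/3)^{s/(2g)-1},\qquad\psi_s=3\exp\big(-\eta_s^2/(96\beta_s)\big).$$
Choose $h\ge7$, with $h=O(g\log(gp/\eta))$, so that $2^{1-s}\le\eta_s$ and $\psi_s\le\rho^{-(p+1)s}$ for all $s\ge h$. In particular $\beta_s\le\eta_s^2/96$ for these $s$.

For each group $c$ and each $t$, classify a level-$j$ pair $(v,u)$ with $u\in V_c$ by the first applicable rule.

- It is *dropped* if $j>t-h$.
- It is *heavy* if $d(u,\Gamma_t)\le500\rho^t$. Heavy pairs form one class, with cutoff $L+1$.
- It is *captured* if a hub $I$ with $j<\operatorname{lev}(I)\le t$ has $\pi_I(v)=\pi_I(u)=1$. The least such level determines its class and is the cutoff.
- Otherwise it is *free*. Free pairs of level $j$ form a class with *gap* $s=t-j$ and cutoff $j+\lfloor s/2\rfloor$.

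For each $(c,t)$ there are at most $2\Lambda$ classes. For a class $G$ with cutoff $q$, let $x_G(u)$ and $y_G(u)$ be its total demand and supply at $u$. Define $\tilde x_G$ and $\tilde y_G$ in the same way, with $\tau^q$ in place of $\tau$. The ends of a heavy or captured pair have the same ancestor at the cutoff level, so
$$\tilde x_G=\tilde y_G\quad\text{for heavy and captured classes.}\tag{6}$$

**Averaging.** For each $(c,t)$, partition $V_c$ greedily. Repeatedly take a ball of radius $600\rho^t$ with the most uncovered nodes of $V_c$, and make those nodes a cell. A new cell is at least as large as the uncovered part of any such ball. The harmonic sum from greedy set cover gives
$$\sum_T|T\cap B(\ell,600\rho^t)|/|T|\le1+\ln n\quad\text{for all }\ell\in X.\tag{7}$$
Let $\Pi_t$ average within cells, and put $M_t=\Pi_tS_t$. This matrix is doubly stochastic, and its rows are identical within each cell.

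**Tests.** For each $(c,t)$, class $G$, cell $T$ and side, take the weights $\lambda_{(v,u)}=M_t(u',u)$ on $G$, where $u'\in T$. Assign the resulting functions $f_J$ as follows.

- If $G$ is heavy, all of them are tests of the root.
- Otherwise $f_J$ is a test of every hub that can be an ancestor of $J$ and whose level is at most the cutoff of $G$.

The root also receives the functions $f_J$ for the weights $w_e/W$ on the level-$j$ pairs, for every $j$ and both sides.

We check that $\kappa=\Lambda^{O(1)}$ suffices. Fix $c$, $t$ and a side. The tests of a hub $I$ involve only nodes in $B(I,7\rho^t)$, by Lemma 1(a). Applying $S_t$ to the indicator of these nodes gives a vector bounded by the indicator of $B(I,600\rho^t)$. The classes are disjoint, $\sum_vz_{vu}=1$, and $\sum_J\pi_J\le L+2$. By (7), these tests sum to at most $(L+2)(1+\ln n)$.

For the heavy tests, apply the same argument to each ball of radius $500\rho^t$ around a member of $\Gamma_t$. The root's cost tests sum to at most $2(L+2)$. Summing over $c$, $t$ and sides proves the bound.

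**Two facts about free classes.** Let $G$ be free, with level $j$, gap $s$ and cutoff $q$. Fix $u'\in V_c$ and use the weights $S_t(u',u)$ on $G$.

(F1) *Lemma 7 applies with $\beta=\beta_s$ on either side.* The pairs relevant to a site $U$ have their nodes in a set $Y\subseteq B(U,7\rho^q)$. Suppose an $i$-dominant node, with $q<i\le t$, were within $\rho^i/2$ of $Y$. Then both ends of some pair of $G$ would be within $3\rho^i$ of a level-$i$ hub, and the pair would be captured. So Lemma 6 applies to $Y$.

(F2) *Let $\mu(u')$ and $\mu'(u')$ be the means of $(S_t\tilde x_G)(u')$ and $(S_t\tilde y_G)(u')$ given $\mathcal H_q$. Then $\mu'\le1$, $|\mu-\mu'|\le\eta_s$ and $\mu\le2$.* The first bound holds because $\tilde y_G\le1$. Given $\mathcal H_q$, the points $\tau^q_\ell$ and $\tau_\ell$ have the same mean. So (3) bounds the difference by $4^{-\lfloor s/2\rfloor}\le\eta_s$.

Put $W_j=W/\Lambda^3+\sum_{j(e)=j}w_e\tau_{\rm root}[e]$, so that $\sum_jW_j\le2W$.

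**Lemma 9.** It is overwhelmingly likely that the following hold for all indices and both sides.

(a) Every entry of $M_t(x_G-\tilde x_G)$ and $M_t(y_G-\tilde y_G)$ has size at most $\Lambda^{-3}$.

(b) $\mathbb E\big[\sum_{j(e)=j}w_e\tau_{\ell(e)}[e]\mid\mathcal H_i\big]\le W_j$.

(c) If $d(u,\Gamma_t)>500\rho^t$, then $\mathbb E\big[\sum w_e\tau^q_{\ell(e)}[e]\mid\mathcal H_i\big]\le2W/\Lambda^5$, where the sum is over pairs with their node in $B(u,250\rho^t)$.

*Proof.* Each part applies Lemma 8.

For (a), compare cutoff $0$ with the cutoff $q$ of $G$. If $\tau^q_J\ne\tau_J$, then $\tau_J^q$ is the point of an ancestor that has $f_J$ as a test. The two values of $f_J$ therefore differ by at most $1/P$. For heavy and captured classes, $\Sigma_q\le1$ by (6). For free classes, the rows of $M_t$ are averages of rows of $S_t$. Then (F1), (F2) and Lemma 7 with $\theta=1$ give $\mathbb Ee^{\Sigma_q}\le e^4$, so $\Sigma_q\le\Lambda$ is overwhelmingly likely.

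For (b), compare cutoffs $0$ and $L+1$, using the root's cost tests.

For (c), compare cutoffs $q$ and $L+1$, with weights $\Lambda^2w_e/W$. By (5), every $f_J$ takes values in $[0,\Lambda^{-10}]$ on $Q$. ∎

**Lemma 10.** It is overwhelmingly likely that every free class $G$, with level $j$ and gap $s$, has a vector $Z_G\ge0$ with
$$|S_t(\tilde x_G-\tilde y_G)|\le3\eta_s+Z_G\quad\text{entrywise},$$
where $Z_G=0$ if $s\ge D$, and otherwise $\|Z_G\|_1\le b:=\rho^{-pj}(8\psi_sW_j+W/\Lambda^3)$.

*Proof.* Define
$$Z_G=(|S_t\tilde x_G-\mu|-\eta_s)_++(|S_t\tilde y_G-\mu'|-\eta_s)_+.$$
The entrywise bound follows from (F2).

Condition on $\mathcal H_q$ and put $\theta=\eta_s/(48\beta_s)$. Then $\theta\ge\theta\eta_s\ge1$ and $24\beta_s\theta^2=\theta\eta_s/2$. Lemma 7 and Markov's inequality give $\Pr[Z_G(u')>0]\le2\psi_s$. For $s\ge D$ this is $n^{-\omega(1)}$, which settles that case.

Now let $s<D$. Every real $x$ satisfies
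$$(|x|-\eta_s)_+\le6e^{-\theta\eta_s}(\cosh\theta x-1),$$
because $\cosh y-1\ge e^y/6$ for $y\ge1$. Also, for $0\le\mu\le2$, convexity gives $e^{12\beta_s\theta^2\mu}-1\le(\mu/2)e^{\theta\eta_s/2}$. With Lemma 7 these imply
$$\mathbb E[Z_G(u')\mid\mathcal H_q]\le\psi_s(\mu(u')+\mu'(u')).$$
Sum over $u'$. Whenever the bounds of Lemma 9(b) hold at $\mathcal H_q$, we get $\mathbb E[\|Z_G\|_1\mid\mathcal H_q]\le b/4$.

To obtain concentration, we first bound the sum of $Z_G$ over a ball $B(u',84\rho^t)$. We have $Z_G\le S_t\tilde x_G+\mu+S_t\tilde y_G+\mu'$, and only pairs of $G$ with their node in $B(u',125\rho^t)$ contribute. If there is such a pair, it is not heavy, and the radius-$250\rho^t$ ball around its node contains all the contributing nodes. By Lemma 9(c), it is overwhelmingly likely that every such local sum is at most $8\rho^{-pj}W/\Lambda^5\le b/(2\Lambda)$.

Let $\Psi$ be the sum of $\prod_{i=1}^\Lambda Z_G(u_i)$ over ordered tuples whose members are pairwise more than $84\rho^t$ apart. If the local bounds hold and $\|Z_G\|_1>b$, then choosing the members successively gives $\Psi\ge(b/2)^\Lambda$.

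Given $\mathcal H_q$, the value $Z_G(u')$ depends only on the randomness of sites within $41\rho^t+7\rho^q\le42\rho^t$ of $u'$. The factors in each product are therefore independent, so $\mathbb E[\Psi\mid\mathcal H_q]\le(b/4)^\Lambda$. Markov's inequality bounds the remaining failure probability by $2^{-\Lambda}$. ∎

**Theorem 2.** Fix $g$, $\epsilon$ and an integer $p\ge1$. A randomized algorithm running in time $\exp((\log n)^{O(gp)})$ finds, with probability at least $1-1/n$, an $\epsilon$-fair assignment of cost at most $(gp/\epsilon)^{O(g)}\,\mathrm{OPT}$.

*Proof.* The guesses and the linear program fit within the time bound, since $\Lambda=(\log n)^{O(gp)}$. Suppose the guesses are correct.

Every $\tau_v$ has mean $\tau_{\rm root}$, so the expected number of open centers is at most $k$. This number is an integer, so it is at most $k$ with probability at least $1/(k+1)$. Hence, with probability at least $1/(2n+2)$, it is at most $k$ and the conclusions of Lemmas 9 and 10 hold. Repeating steps 2 and 3 for $n^2$ trials finds such an outcome with the required probability. It remains to bound the cost of that outcome.

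Fix $c$ and $t$. Discard the dropped pairs, and redistribute each center's remaining demand by $M_t$. The result uses distances at most $r_t=1300\rho^t$. Its load vector is
$$\mathbf 1-M_t(\text{dropped supply})+\sum_GM_t(x_G-y_G).$$
By (6) and Lemmas 9(a) and 10, the last term is bounded in absolute value by
$$4\Lambda^{-2}+\sum_{s\ge h}3\eta_s+\sum_{G\text{ free}}\Pi_tZ_G\ \le\ \eta+\sum_{G\text{ free}}\Pi_tZ_G.$$
Summing loads over $N_{r_t}(F')$, or over $V'$, proves (4) for all $r\ge r_t$, with $\delta(r)$ replaced by
$$\delta_t=\text{total dropped demand and supply}+\sum_{G\text{ free}}\|Z_G\|_1.$$
At $t=0$ all pairs are dropped, so $\delta_0$ is also valid below $r_0$. At $t=L$ no pair is dropped and every gap is at least $D$, so $\delta_L=0$. Lemma 5 therefore applies with
$$\mathcal I\le(1300\rho)^p\sum_{t<L}\rho^{pt}\delta_t.$$

Level-$j$ pairs are dropped only when $t<j+h$. By Lemma 9(b), their demand and supply total at most $2\rho^{-pj}W_j$. Dropped pairs thus contribute at most $4\rho^{ph}W$ to the sum. Free classes contribute at most
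$$\sum_j\sum_{h\le s<D}\rho^{ps}\big(8\psi_sW_j+W/\Lambda^3\big)\le2W.$$
Add the covers of the $g$ groups and apply Lemma 3. The $p$-th power of the cost is at most $36(g/\eta)(1300\rho^{h+1})^pW$. Finally, $W\le2\rho^p\,\mathrm{OPT}^p$ and $\rho^h=(gp/\epsilon)^{O(g)}$. ∎

### 5.4 Constraints given by an oracle or by demonstrations

A *hereditary metric* $\omega$ is a family of sets of profiles that is closed under taking subsets. A clustering satisfies $\omega$ if the set of its nonzero profiles belongs to $\omega$. This includes all rules that forbid particular profiles or combinations of profiles. Below, "fair for $A$" refers to Definition 1 with every menu equal to $A\cup\{0\}$.

**Corollary 1.** Given a membership oracle for a hereditary $\omega$, one can find in quasi-polynomial time an assignment that is $3\epsilon$-fair for some $A\in\omega$. Its cost is within the factor of Theorem 1 or 2 of the best clustering into at most $k$ clusters that satisfies $\omega$.

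*Proof.* Bucket profiles by rounding each nonzero coordinate down to a power of $1+\epsilon$. There are $O(\epsilon^{-1}\log n)^g$ buckets. Guess one profile of the optimum from each bucket that it uses, and check that the resulting set $A$ is in $\omega$. Use the union of these buckets as the menu. The optimum is feasible, and every nonzero menu vector is within a factor $1+\epsilon$ of a member of $A$. ∎

**Corollary 2.** Suppose an expert clusters a training set of known size, and each nonempty intersection of a cluster with a group holds at least a $\nu$ fraction of it. Let $A^*$ be the set of the expert's profiles. Suppose demonstrations reveal the cluster labels of $O(\nu^{-1}\epsilon^{-2}\log(2/(\nu\delta)))$ independent uniform nodes. With probability $1-\delta$, they determine a menu with the following property. On every data set that has a $0$-fair assignment for $A^*$, Theorems 1 and 2 return a $5\epsilon$-fair assignment for $A^*$, within their stated factors of the best $0$-fair one.

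*Proof.* There are at most $1/\nu$ nonzero counts. By Chernoff bounds, all are estimated within $1\pm\epsilon$, and zero counts are estimated exactly. Admit the integer vectors lying between $\hat a/(1+\epsilon)$ and $\hat a/(1-\epsilon)$ for some estimated profile $\hat a$. This menu contains $A^*$, and each nonzero member is within $1\pm3\epsilon$ of a member of $A^*$. ∎

No list of candidate metrics is needed, since $A^*$ belongs to every hereditary metric that the expert satisfies. If only proportions matter, the same proof applies after closing $A^*$ and the estimates under positive real scaling.

### 5.5 The slack is necessary

**Theorem 3.** Unless P = NP, the following hold even for $g=3$ and one menu shared by all centers.

(a) For every sufficiently small fixed $\epsilon>0$, a polynomial-time $k$-center algorithm that returns $\epsilon$-fair assignments has ratio $\Omega(1/\epsilon)$.

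(b) For $k$-center and $k$-means, no polynomial-time algorithm that returns $0$-fair assignments has a constant ratio.

*Proof.* Three-dimensional matching, with three sets of $q$ elements and each element in one to three triples, is NP-complete (Garey and Johnson 1979). For (a), put $M=\lceil1/\epsilon\rceil$, and let $\lambda$ be the largest multiple of four with $4\epsilon(3\lambda+1)<1$.

For each element, build a tree with a central vertex and one leg of $\lambda$ unit edges for each triple containing the element. The tree has $N\equiv1\pmod4$ vertices, where $N\le3\lambda+1$. At every vertex put a center and $M$ nodes, whose group is the set containing the element. Place the three leg ends of each triple at distance zero, forming a *junction*. Use shortest-path distances truncated at $2\lambda$. The menu is
$$\{0,\ (4M,0,0),\ (0,4M,0),\ (0,0,4M),\ (M,M,M)\},$$
and $k=q+\sum_{\rm trees}(N-1)/4=\sum_{\rm trees}(N/4+1/12)$.

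Given a perfect matching, open a mixed cluster at each of its junctions. The rest of each tree splits into paths of four vertices. This is a $0$-fair assignment of radius at most $2$.

Conversely, consider an $\epsilon$-fair assignment of radius below $\lambda/2$. Distinct junctions are $2\lambda$ apart. Therefore each single-group cluster lies in one tree, and each mixed cluster lies in the three trees of one triple.

Suppose a tree meets $m$ mixed clusters and $m'$ single-group clusters. Every count is within $1\pm2\epsilon$ of its menu value, so $|N-m-4m'|\le4\epsilon N<1$. Thus $m+4m'=N$, and in particular $m\ge1$. The number of clusters is
$$\sum_{\rm trees}(m'+m/3)=\sum_{\rm trees}(N/4+m/12).$$
The bound $k$ forces $m=1$ in every tree, so the mixed clusters give a perfect matching. A ratio below $\lambda/4$ would decide the instance, which proves (a).

For (b), take $\epsilon=0$, $M=1$ and $\lambda=4q^2$. A perfect matching gives radius at most $2$ and $\ell_2$ cost $O(\sqrt{q\lambda})$. Without one, every $0$-fair assignment has both costs at least $\lambda/2$. Both gaps are unbounded. ∎

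**Discussion.** For fixed $g\ge3$, Theorems 1 and 3 show that the best polynomial-time ratio for $k$-center is $(1/\epsilon)^{\Theta(1)}$, unless P = NP. The constants are large, and we make no claim of practical efficiency. The model concerns group counts and at most $k$ clusters. It does not cover individual fairness or an unbounded number of groups.

## 6 Summary and Future Work

With a fixed number of groups, every constraint on cluster composition admits a constant-factor approximation once counts may vary by $1\pm\epsilon$. Learning a constraint from sampled demonstrations already incurs an error of this kind. A learned constraint can therefore be used directly, without a margin assumption or an algorithm designed for it.

The main remaining question is whether Theorem 2 can be achieved in polynomial time. It is also open whether the ratio must grow exponentially with $g$, and whether one can prescribe exactly how many clusters of each composition are used.
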